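# Bandwidth Thresholds for the Gradient of Smoothly Jittered Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothly jittered resampling makes the log-likelihood estimate of a particle filter differentiable in the model parameter. Li, Wang, Deng and Liu (2024) showed that, with $n$ particles and bandwidth $r=O(n^{-1/2})$, this estimate has mean squared error $O(1/n)$. We extend their guarantee to its gradient. Consider the Gaussian kernel and smooth models on a $d$-dimensional cube, with transition and observation densities bounded above and below. If $nr^{d+1}$ exceeds a constant, the log-likelihood and its gradient over $T$ observations both have error $O(\sqrt{T/n}+Tr^2)$, with constants free of $T$. For every $d\ge2$, an explicit model in this class has gradient variance exponential in $T$ when $r$ and $nr^{d+1}$ are small. In that model, for a fixed horizon, a specified data record and vanishing bandwidth, the gradient has mean squared error $O(1/n)$ exactly when $n^{-1/(d+1)}\lesssim r\lesssim n^{-1/4}$, which requires $d\le3$. For smoother models and a fixed horizon, extrapolation in the bandwidth restores this rate in every dimension.

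**Key words and phrases:** Bandwidth; Differentiable particle filter; Reparametrization trick; Sequential Monte Carlo; State space models.

## 1. Introduction

The likelihood of a state space model is an integral over the hidden trajectory,

$$L(\theta)=\int p(x^{(1:T)},y^{(1:T)};\theta)\,dx^{(1:T)}. \tag{1.1}$$

A particle filter with $n$ particles gives an estimate $\hat\ell(\theta)$ of $\ell(\theta)=\log L(\theta)$. With the random numbers held fixed, this estimate jumps whenever a change in $\theta$ changes the ancestor of a particle. It is therefore unsuitable for differentiation.

Li et al. (2024) remove the jumps by *reparametrized resampling via jittering* (RRJ). The weighted particles are smoothed with a kernel of bandwidth $r$, and the resulting mixture is sampled by inverting its conditional distribution functions. Their Theorem 1 concerns a fixed horizon, bounded Lipschitz densities and weights bounded away from zero. It states that for $r=O(1/\sqrt{dn})$, filtering estimates have bias $O(n^{-1/2})$ and variance $O(1/n)$, and $\hat\ell$ has mean squared error (MSE) $O(1/n)$. It does not cover $\nabla_\theta\hat\ell$, the quantity that RRJ was designed to supply.

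In this article we extend the theorem to the gradient. The governing quantity is

$$\lambda=\frac1{nr^{d+1}}, \tag{1.2}$$

where $d$ is the state dimension. For the Gaussian kernel and smooth models on a cube with densities bounded above and below, we prove the following.

1. If $\lambda$ is below a constant, then $\hat\ell$ and $\nabla_\theta\hat\ell$ have $L^q$ error $O(\sqrt{T/n}+Tr^2)$ for all $T$. The same bound holds for the largest error of $\hat\ell$ over a ball of parameters.
2. If $T$ is fixed and $nr^{\max(d,2)}$ exceeds a constant, the MSE of the gradient is $O\{r^4+n^{-1}(1+\lambda)^{T-1}\}$. For each $d\ge2$ and $T\ge2$, an explicit model attains this order as $r\to0$.
3. In that model the gradient variance is at least $cn^{-1}(c\lambda)^{T-1}$ for all small $r$. At $r=O(n^{-1/2})$ it therefore diverges with $n$ whenever $(d-1)(T-1)>2$.

Thus a bandwidth that is safe for the likelihood can be too small for its gradient. We also give a short refinement of the original bias bound, which needs neither a cube nor a Gaussian kernel.

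Section 2 discusses earlier work, and Section 3 sets out the model and the algorithm. Section 4 describes the derivative of the resampling step. Section 5 states the upper bounds, Section 6 the lower bounds, and Section 7 their limitations. All proofs are in the Supplementary Materials that follow.

## 2. Related work

Kernel smoothing of particles predates differentiable filtering. Le Gland and Oudjane (2004) prove uniform convergence of regularized particle filters under mixing conditions, and Flury and Shephard (2009) study the design of the jitter. Del Moral and Gerber (2026) give time-uniform perturbation bounds for filters on noncompact spaces. These works concern the distributions being approximated, rather than derivatives of the simulation. The $r^2$ bias of a symmetric kernel is classical, so our Theorem 1 is a modest refinement. The main contributions are Theorems 2 and 3.

Malik and Pitt (2011) construct a continuous likelihood estimate for scalar states. Corenflos et al. (2021) prove consistency of filtering and likelihood estimates under optimal transport resampling. Andersson and Zhao (2025) prove consistency of the distribution produced by diffusion resampling. Cumlin and Chatterjee (2026) bound the distance between systematic resampling and a smooth relaxation of it.

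The implicit differentiation of mixture samples used in RRJ goes back to Graves (2016); see also Figurnov et al. (2018). Lai et al. (2022) and Younis and Sudderth (2023) report that such gradients can be very noisy inside a particle filter. We know of no earlier convergence rate or bandwidth threshold for the RRJ gradient.

The score can also be estimated through Fisher's identity (Poyiadjis et al., 2011; Ścibior and Wood, 2021). Del Moral et al. (2015) prove time-uniform $n^{-1/2}$ bounds for such an estimate of the filter derivative, in any dimension, under two-sided density bounds like ours. Their estimator evaluates the transition density and its derivative. It is not the derivative of a simulated likelihood, so their theorem does not apply to RRJ. We borrow their use of the backward kernel to contract the filter derivative. Our telescoping decompositions are standard (Del Moral, 2004).

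## 3. Preliminaries

### 3.1 Notation

Time is a superscript on particles and a subscript on functions. We write $\mu(h)=\int h\mu$, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $B=[-1,1]^d$. The oscillation of $h$ is $\operatorname{osc}h=\sup_Bh-\inf_Bh$. The observations are fixed, so all expectations refer to simulation randomness. Throughout, $n\ge2$ and $0<r\le1$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $r$.

### 3.2 State space model

The parameter lies in an open subset $\Theta$ of a Euclidean space. The hidden chain on $\mathbb R^d$ has transition densities $g_t(z\mid x)$ and is simulated by

$$X^{(t)}=\Psi_t(\theta,X^{(t-1)},\epsilon^{(t)}),$$

where the law of the seed $\epsilon^{(t)}$ is free of $\theta$. For $t=1$ the previous state is omitted. Let $f_t(z)$ be the density of the observation $y^{(t)}$ given $X^{(t)}=z$. The predictive and filtering densities are $\eta_t$ and $\pi_t=f_t\eta_t/\eta_t(f_t)$. Dependence on $\theta$ is usually suppressed.

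**Assumption 1.** Each $f_t$ is Lipschitz, bounded, and bounded away from zero. There is a constant $M$ such that, for every bounded Lipschitz $h$, the function $x\mapsto\int g_t(z\mid x)h(z)\,dz$ has Lipschitz constant at most $M(\|h\|_\infty+\operatorname{Lip}h)$.

This is an integrated form of the conditions of Li et al. (2024). It follows from them when the states lie in a set of finite volume, or when the Lipschitz constant of $g_t(z\mid\cdot)$ is integrable in $z$. For gradients we need more.

**Assumption 2.** The jitter kernel is standard Gaussian. There is $M\ge2$ such that, for all $t$:

(i) for every seed, $\Psi_t$ is a $C^1$ map from $\Theta\times\mathbb R^d$ into $B$, with first derivatives bounded by $M$;

(ii) $g_t(z\mid x)$ and $f_t(z)$ lie in $[M^{-1},M]$ for all $\theta\in\Theta$, $x\in\mathbb R^d$ and $z\in B$;

(iii) on these domains, $f_t$ is $C^1$ in $(\theta,z)$ and $g_t$ is $C^3$ in $(\theta,x,z)$, with all these derivatives bounded by $M$.

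The argument $x$ ranges over $\mathbb R^d$ because a jittered particle can leave the cube.

### 3.3 Particle filters with jittered resampling

Let $Z$ have the kernel distribution, and write $\langle h\rangle_t=n^{-1}\sum_ih(X_i^{(t)})$.

**Algorithm 1: RRJ (Li et al., 2024).** For $t=1,\dots,T$:

1. Set $X_i^{(t)}=\Psi_t(\theta,\tilde X_i^{(t-1)},\epsilon_i^{(t)})$ for $i=1,\dots,n$, using independent seeds.
2. Compute normalized weights $W_i^{(t)}\propto f_t(X_i^{(t)})$.
3. If $t<T$, let $p_t$ be the density of $X_a^{(t)}+rZ$, where the index $a$ is drawn from the weights. Draw $\tilde X_1^{(t)},\dots,\tilde X_n^{(t)}$ independently from $p_t$.

Return $\hat\pi_t(\phi)=\sum_iW_i^{(t)}\phi(X_i^{(t)})$ and $\hat\ell=\sum_t\log\langle f_t\rangle_t$.

Put $Jh(x)=\mathbb Eh(x+rZ)$ and $g_t^r(z\mid x)=\mathbb Eg_t(z\mid x+rZ)$. Let $\ell_r$ be the exact log-likelihood of the model with transitions $g_t^r$. Let $\mathcal F_t$ be generated by all random numbers used up to the construction of the $X_i^{(t)}$. Given $\mathcal F_{t-1}$, these particles are independent with common density $\mu_t$, where

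$$\mu_1=g_1,\qquad \mu_{t+1}(z)=\frac{\langle f_t\,g_{t+1}^r(z\mid\cdot)\rangle_t}{\langle f_t\rangle_t}. \tag{3.1}$$

## 4. Differentiability of Jittered Resampling

### 4.1 The reparametrization

Work under Assumption 2 and omit the time index. Let $\Phi$ be the standard normal distribution function. For $x\in\mathbb R^d$, define

$$K_j(z)=\Phi\Big(\frac{x_j-z_j}r\Big),\qquad \kappa_j(z)=\prod_{k\le j}\frac1r\Phi'\Big(\frac{x_k-z_k}r\Big),\qquad P_j=\langle f\kappa_j\rangle,$$

with $\kappa_0=1$. Then $p(x)=P_d/P_0$, and its successive conditional distribution functions are

$$F_j(x)=\langle f\kappa_{j-1}K_j\rangle/P_{j-1}. \tag{4.1}$$

RRJ carries out Step 3 as $\tilde X_i=F^{-1}(U_i)$, with independent uniform vectors $U_i\in(0,1)^d$.

A dot denotes the derivative in one coordinate of $\theta$ with all random numbers fixed, and $\partial_k=\partial/\partial x_k$. Since $\partial_jF_j=P_j/P_{j-1}>0$, the implicit function theorem shows that $\tilde X_i$ is $C^1$ in $\theta$. Its derivative is $v(\tilde X_i)$, where the *velocity* $v$ solves

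$$\dot F_j+\sum_{k\le j}v_k\,\partial_kF_j=0,\qquad j=1,\dots,d. \tag{4.2}$$

Hence $\hat\ell$ is $C^1$ in $\theta$. Its gradient $\nabla_\theta\hat\ell$ is the estimator that we study.

### 4.2 The source of the threshold

The following heuristic explains (1.2). The function $F_d$ is a kernel regression on the first $d-1$ coordinates, based on about $nr^{d-1}$ particles. Differentiating it costs a factor $1/r$, so its derivative has noise of order $r^{-1}(nr^{d-1})^{-1/2}=\sqrt\lambda$. This noise is proportional to the incoming particle velocities, and it becomes part of the outgoing ones. It should therefore die out over time when $\lambda$ is small and be amplified when $\lambda$ is large. Lemmas 3 and 5 make the two directions precise.

## 5. Choice of the Bandwidth

### 5.1 Filtering and likelihood estimates

**Theorem 1.** *Fix $\theta$, $T$ and a bounded Lipschitz function $\phi$. Suppose Assumption 1 holds and $\mathbb E|Z|<\infty$. Then, for $t\le T$,*

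$$|\mathbb E\hat\pi_t(\phi)-\pi_t(\phi)|\le C\{n^{-1}+\omega(r)\},\qquad \operatorname{Var}\hat\pi_t(\phi)\le Cn^{-1},$$

$$\mathbb E|\hat\ell-\ell|^2\le C\{n^{-1}+\omega(r)^2\},$$

*with $\omega(r)=r$. If the kernel is symmetric, one may take $\omega(r)=o(r)$ as $r\to0$. If also $\mathbb E|Z|^2<\infty$ and $\int|\pi_t(x+a)-\pi_t(x)|\,dx\le C|a|$ for all $t$ and $a$, one may take $\omega(r)=r^2$.*

At $r=O(n^{-1/2})$ this gives the three conclusions of Li et al. (2024). In the last case, the bias at that bandwidth improves from $O(n^{-1/2})$ to $O(1/n)$, and all three of their rates persist up to $r=O(n^{-1/4})$.

### 5.2 Gradient estimates

**Theorem 2.** *Suppose Assumption 2 holds, and let $q\ge2$. There are constants $C_0$ and $C$, depending only on $M$, $d$, $\dim\theta$ and $q$, such that the following hold for all $T\ge1$ and $\theta\in\Theta$.*

*(a) If $nr^{d+1}\ge C_0$, then*

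$$\|\hat\ell-\ell\|_q+\|\nabla_\theta\hat\ell-\nabla_\theta\ell\|_q\le C\big(\sqrt{T/n}+Tr^2\big). \tag{5.1}$$

*(b) If $nr^{\max(d,2)}\ge C_0$, then*

$$\|\nabla_\theta\hat\ell-\nabla_\theta\ell\|_q\le CTr^2+C^Tn^{-1/2}(1+\lambda)^{(T-1)/2}. \tag{5.2}$$

For fixed $T$, the choice $r=(C_0/n)^{1/(d+1)}$ gives gradient MSE $O(n^{-1}+n^{-4/(d+1)})$. The RRJ gradient is then consistent in every dimension, and it attains the Monte Carlo rate for $d\le3$.

Control of the gradient also gives control of the whole simulated likelihood surface.

**Corollary 1.** *Suppose Assumption 2 holds, and use the same random numbers for all $\theta$ in a closed ball $\Theta_0\subset\Theta$. There are constants $C_0,C$, free of $T$, such that $nr^{d+1}\ge C_0$ implies*

$$\mathbb E\sup_{\theta\in\Theta_0}|\hat\ell(\theta)-\ell(\theta)|^2\le C(T/n+T^2r^4).$$

For $d\ge4$ the smoothing bias dominates (5.1). It can be removed by extrapolation in the bandwidth, a classical device in kernel estimation (Schucany and Sommers, 1977).

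**Corollary 2.** *Fix $T$ and $\theta$, and let $m=\lceil(d+1)/4\rceil$. Suppose Assumption 2 holds and each $g_t$ has bounded continuous derivatives up to order $2m+1$. Take $r=(C_0/n)^{1/(d+1)}$, with $C_0$ from Theorem 2 for $q=2$. Let $\hat\ell^{[j]}$ be the output of RRJ with bandwidth $jr$. Define $\tilde\ell=\sum_{j=1}^mw_j\hat\ell^{[j]}$, where $\sum_jw_j=1$ and $\sum_jw_jj^{2k}=0$ for $1\le k<m$. Then, as $n\to\infty$,*

$$\mathbb E|\tilde\ell-\ell|^2+\mathbb E|\nabla_\theta\tilde\ell-\nabla_\theta\ell|^2=O(1/n).$$

## 6. A Bounded Stochastic Volatility Model

We now show that both the threshold and the exponent $T-1$ in Theorem 2 are sharp for $d\ge2$. Let $\Theta=(-1/8,1/8)$. Fix a smooth function $\sigma:\mathbb R\to[-1/8,1/8]$ with bounded derivatives and $\sigma(x)=x/32$ for $|x|\le2$. The state evolves by

$$\Psi_{t,k}(\theta,x,\epsilon)=\xi_k+\{\theta s_k+\sigma(x_d)s_k'\}(1-\xi_k^2),\qquad k=1,\dots,d. \tag{6.1}$$

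The seed consists of independent variables $\xi_k$, uniform on $[-1,1]$, and fair signs $s_k,s_k'$. At $t=1$ the term containing $\sigma$ is omitted. An observation $y\in[-1,1]$ has density $\frac12(1+yz_d^2/2)$ given the state $z$.

For $|a|\le1/4$, the map $\xi\mapsto\xi+a(1-\xi^2)$ is a smooth bijection of $[-1,1]$ with derivative in $[1/2,3/2]$. Given the signs, each coordinate of (6.1) therefore has a smooth density with values in $[1/3,1]$. With the Gaussian kernel, Assumption 2 holds.

**Theorem 3.** *Consider this model with $d\ge2$, $T\ge2$ and the Gaussian kernel.*

*(a) There are $c,r_0>0$, depending only on $d$ and $\sigma$, such that for all $n\ge2$, $r\le r_0$, $\theta\in\Theta$ and all observation records with $y^{(T)}=1$,*

$$\operatorname{Var}(\nabla_\theta\hat\ell)\ge\frac cn\big\{1+(c\lambda)^{T-1}\big\}. \tag{6.2}$$

*(b) Fix $T$, $\theta\ne0$ and $y^{(1:T)}=(0,\dots,0,1)$. Let $n\to\infty$ and $r=r_n\to0$. If $nr^d\ge C_0$, then*

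$$\mathbb E|\nabla_\theta\hat\ell-\nabla_\theta\ell|^2\asymp r^4+\frac1n\Big(1+\frac1{nr^{d+1}}\Big)^{T-1}. \tag{6.3}$$

*Without any condition on $nr^d$, this MSE is $O(1/n)$ if and only if*

$$n^{-1/(d+1)}\lesssim r\lesssim n^{-1/4}. \tag{6.4}$$

By (6.2), the variance grows exponentially in $T$ once $\lambda>1/c$. At $r=O(n^{-1/2})$ and fixed $T$, it is at least a constant times $n^{(d-1)(T-1)/2-1}$. The window (6.4) shrinks to $r\asymp n^{-1/4}$ at $d=3$ and is empty for $d\ge4$.

## 7. Discussion

Accuracy of the likelihood places only an upper limit on the jitter. Over the class in Assumption 2 with $d\ge2$, a gradient with the Monte Carlo rate also requires a lower limit, of order $n^{-1/(d+1)}$.

The gradient results need stronger assumptions than the theorem of Li et al. (2024). In particular, they exclude linear Gaussian models, where particles are sparse in the tails. We have not treated gradients for other kernels, proved a lower threshold for $d=1$, or tracked the dependence of the constants on $d$. Finally, Theorem 3 concerns the variance of one gradient evaluation in a specific model. It does not rule out successful stochastic optimization with smaller bandwidths.

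## Supplementary Materials

### S1. Two decompositions and the proof of Theorem 1

Define backward functions by

$$h_T=f_T,\qquad \beta_t(x)=\int g_{t+1}(z\mid x)h_{t+1}(z)\,dz,\qquad h_t=f_t\,J\beta_t\quad(t<T).$$

Then $\mu_1(h_1)=e^{\ell_r}$, and (3.1) gives $\mu_{t+1}(h_{t+1})=\langle h_t\rangle_t/\langle f_t\rangle_t$. Telescoping yields

$$\hat\ell-\ell_r=\sum_{t=1}^T\log(1+Y_t),\qquad Y_t=\frac{\langle h_t\rangle_t-\mu_t(h_t)}{\mu_t(h_t)}. \tag{S.1}$$

Likewise, $\eta_t(h_t)=\eta_t(f_t)\pi_t(J\beta_t)$ and $\eta_{t+1}(h_{t+1})=\pi_t(\beta_t)$ give

$$\ell_r-\ell=\sum_{t=1}^{T-1}\log\frac{\pi_t(J\beta_t)}{\pi_t(\beta_t)}. \tag{S.2}$$

**Proof of Theorem 1.** By backward induction, $h_t$ and $\beta_t$ are Lipschitz, bounded, and bounded away from zero, uniformly in $r$. Hence $c\le1+Y_t\le C$. Conditional independence gives $\mathbb EY_t=0$ and $\mathbb EY_t^2\le C/n$. By (S.1) and Taylor's formula, $\hat\ell-\ell_r$ is bounded and has mean and second moment $O(1/n)$.

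By (S.2),

$$|\ell_r-\ell|\le C\sum_{t<T}|\pi_t(J\beta_t-\beta_t)|\le Cr.$$

For a symmetric kernel, expanding the product below and changing variables gives

$$\pi_t(J\beta_t-\beta_t)=-\frac12\mathbb E\int\{\pi_t(x+rZ)-\pi_t(x)\}\{\beta_t(x+rZ)-\beta_t(x)\}\,dx.$$

Thus $|\ell_r-\ell|\le C\omega(r)$ with

$$\omega(r)=r\max_{t\le T}\mathbb E\Big[|Z|\int|\pi_t(x+rZ)-\pi_t(x)|\,dx\Big].$$

This is $o(r)$ by continuity of translation in $L^1$ and dominated convergence. It is $O(r^2)$ under the last conditions of the theorem. This proves the log-likelihood bounds.

For the filter, truncate the horizon and transform $\phi$ affinely, so that $t=T$ and $1\le\phi\le2$. Replacing $f_T$ by $f_T\phi$ leaves the particles and the densities $\pi_1,\dots,\pi_{T-1}$ unchanged. Mark the resulting log-likelihoods by a superscript $\phi$. Then

$$\pi_T(\phi)=e^{\ell^\phi-\ell},\qquad \hat\pi_T(\phi)=e^{\ell_r^\phi-\ell_r}e^R,\qquad R=(\hat\ell^\phi-\ell_r^\phi)-(\hat\ell-\ell_r).$$

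The deterministic factor equals $\pi_T(\phi)+O(\omega(r))$. The variable $R$ is bounded with mean and second moment $O(1/n)$, so the same holds for $e^R-1$. The bias and variance bounds follow. ∎

### S2. One step of the differentiated filter

Suppose Assumption 2 holds. Fix $q\ge2$, a parameter value and one coordinate of $\theta$, and put $V_i^{(t)}=\dot X_i^{(t)}$. Write $v^{(t)}$ for the velocity at time $t$. We follow two $\mathcal F_{t-1}$-measurable quantities:

$$\Lambda_t=1+\Big(\int|v^{(t-1)}|^qp_{t-1}\Big)^{1/q}\quad(\Lambda_1=1),\qquad D_t=1+\operatorname{osc}(\dot\mu_t/\mu_t).$$

In this section we fix $t$ and omit it. Unless stated otherwise, **probabilities, expectations and norms are conditional on $\mathcal F_{t-1}$**. The pairs $(X_i,V_i)$ are then i.i.d. By (3.1), $\mu$ lies in $[M^{-1},M]$ and is $C$-Lipschitz on $B$. Since $\int\dot\mu=0$, we have $|\dot\mu/\mu|\le D$.

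#### S2.1 A formula for the velocity

Fix $x\in\mathbb R^d$, let $x^*$ be its nearest point in $B$, and put $u=(x-x^*)/r$. For $z\in B$ and $0\le j\le d$, define

$$\gamma_j=e^{-|u_{1:j}|^2/2},\qquad \Gamma_j=(1+|u|)\gamma_j,$$

$$\chi_j(z)=|x^*_{1:j}-z_{1:j}|/r,\qquad \psi_j(z)=r^{-j}e^{-\chi_j(z)^2/4}.$$

Because $|x_k-z_k|=r|u_k|+|x_k^*-z_k|$ on $B$, we have

$$(1+\chi_j)(\kappa_j+r|\nabla\kappa_j|)\le C\Gamma_j\psi_j,\qquad \operatorname{osc}K_j+r|\nabla K_j|\le Ce^{-u_j^2/2}. \tag{S.3}$$

The gradients in $x$ and in $z$ differ only in sign. Also $\int_B\psi_j\le C$.

Let $m_j(z_{1:j-1})$ be the conditional mean of $K_j(z)$ given $z_{1:j-1}$, under the density proportional to $f\mu$. Put $\bar K_j=m_j(x^*_{1:j-1})$. The function $f\mu$ is Lipschitz and bounded above and below on $B$. Its conditional densities are therefore Lipschitz in the conditioning variables, and

$$|K_j-\bar K_j|+\operatorname{Lip}m_j\le C\operatorname{osc}K_j\le Ce^{-u_j^2/2}. \tag{S.4}$$

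Treat $\bar K_j$ as a constant in all differentiations, and set $R_j=\langle f\kappa_{j-1}(K_j-\bar K_j)\rangle$. Then $F_j=\bar K_j+R_j/P_{j-1}$, and (4.2) becomes

$$v_j=a_j+\sum_{k<j}b_{jk}v_k, \tag{S.5}$$

where

$$a_j=\frac{R_j\dot P_{j-1}}{P_jP_{j-1}}-\frac{\dot R_j}{P_j},\qquad b_{jk}=\frac{R_j\,\partial_kP_{j-1}}{P_jP_{j-1}}-\frac{\partial_kR_j}{P_j}.$$

We first settle integrability, for all $n$ and $r$. Every particle satisfies $|x_k-X_{ik}|\le r|u_k|+2$. Hence $P_j\ge C_r^{-1}\gamma_je^{-C_r|u|}$, where $C_r$ is deterministic and may depend on $r$. With (S.3)–(S.5), this gives

$$|v(x)|\le C_re^{C_r|x|}\big(1+\max_i|V_i|\big).$$

The density $p$ is a Gaussian mixture with centers in $B$. By induction on time, all particle derivatives have finite unconditional moments of every order. Their conditional moments are locally bounded in $\theta$, because the derivatives at the previous time are continuous in $\theta$. Difference quotients are therefore uniformly integrable. Consequently, for any $C^1$ function $h$ of $(\theta,z)$, possibly depending on $\mathcal F_{t-1}$,

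$$\mathbb E\Big[\frac d{d\theta}h(X_i)\Big]=\frac d{d\theta}\mu(h). \tag{S.6}$$

#### S2.2 Sampling errors and small denominators

We use two standard inequalities (Rosenthal, 1970; Burkholder, 1973), valid for $s\ge2$. For bounded, centered i.i.d. variables,

$$\Big\|\sum_{i\le n}\zeta_i\Big\|_s\le C_s\big(\sqrt n\,\|\zeta_1\|_2+\|\zeta_1\|_\infty\big). \tag{S.7}$$

For martingale differences,

$$\Big\|\sum_i\zeta_i\Big\|_s\le C_s\Big(\sum_i\|\zeta_i\|_s^2\Big)^{1/2}. \tag{S.8}$$

Let $\mathcal X=\sigma(X_1,\dots,X_n)$ record the positions at the fixed parameter value, and write

$$[A]=\{\mathbb E(|A|^q\mid\mathcal X)\}^{1/q}.$$

This conditional norm lets us apply Hölder's inequality to the positions without raising the moment required of the velocities.

For $t\ge2$, the density of $\tilde X_i^{(t-1)}$ given $X_i=z$ satisfies

$$M^{-2}p_{t-1}(x)\le\frac{p_{t-1}(x)g_t(z\mid x)}{\mu(z)}\le M^2p_{t-1}(x). \tag{S.9}$$

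Since $|V_i|\le C\{1+|v^{(t-1)}(\tilde X_i^{(t-1)})|\}$, it follows that $[V_i]\le C\Lambda$. This bound is immediate for $t=1$.

Put $\Delta h=\langle h\rangle-\mu(h)$, let $\dot\Delta h$ be its total derivative in $\theta$, and define

$$N(h)=n^{-1/2}\Big(\int_Bh^2\Big)^{1/2}+n^{-1}\sup_B|h|.$$

**Lemma 1.** *For $h$ as in (S.6), both $\Delta h$ and $\dot\Delta h$ are centered. For $s\ge q$ and $H=|\partial_\theta h|+|\nabla_zh|$,*

$$\|\Delta h\|_s\le C_sN(h),\qquad \big\|[\dot\Delta h]\big\|_s\le C_s\Lambda N(H).$$

*Proof.* The first bound is (S.7). Let $A_i=\frac d{d\theta}h(X_i)$ and $\bar A_i=\mathbb E(A_i\mid X_i)$, so that $|\bar A_i|\le[A_i]\le C\Lambda H(X_i)$. By (S.6),

$$\dot\Delta h=\frac1n\sum_i(\bar A_i-\mathbb E\bar A_i)+\frac1n\sum_i(A_i-\bar A_i).$$

The first sum is $\mathcal X$-measurable, and (S.7) bounds it. The terms of the second sum are independent and centered given $\mathcal X$. By (S.8), its conditional norm is at most $C\Lambda n^{-1}\{\sum_iH(X_i)^2\}^{1/2}$. With independent fair signs, Jensen's inequality and (S.7) give

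$$\Big\|\Big\{\sum_iH(X_i)^2\Big\}^{1/2}\Big\|_s\le\Big\|\sum_i\pm H(X_i)\Big\|_s\le C_s\,nN(H).\qquad∎$$

**Lemma 2.** *For every $s\ge1$ and $\varepsilon>0$ there are $C_0,C$ such that $nr^{\max(d,2)}\ge C_0$ implies*

$$\|1/P_j\|_s\le C\gamma_j^{-1}e^{\varepsilon|u|^2}\qquad(0\le j\le d,\ x\in\mathbb R^d).$$

*Proof.* The case $j=0$ follows from $f\ge M^{-1}$. Let $j\ge1$ and $\bar d=\max(d,2)$. For an integer $l\ge1$, let $n_l$ count the particles with $\max_{k\le j}|X_{ik}-x_k^*|\le lr$. Let $l^*$ be the first $l$ for which $n_l\ge nr^j/(2M)$. Then $l^*\le\lceil2/r\rceil$.

For $lr<2$, the count $n_l$ is binomial with mean at least $n(lr)^j/M$. Chernoff's bound and the inequality $(lr)^j\ge(lr/2)^{\bar d}$ give

$$\mathbb P(l^*>l)\le e^{-n(lr)^j/(8M)}\le e^{-cnr^{\bar d}l^2}.$$

Keeping only the particles counted by $n_{l^*}$, we obtain

$$P_j\ge c\exp\Big\{-\frac12\sum_{k\le j}(|u_k|+l^*)^2\Big\}\ge c\gamma_j\exp\{-\varepsilon|u|^2-C_\varepsilon(l^*)^2\}.$$

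For large enough $C_0$, the tail bound implies $\mathbb E\exp\{sC_\varepsilon(l^*)^2\}\le C$. ∎

#### S2.3 Two recursions

**Lemma 3.** *There are $C_0,C_1\ge1$ such that $nr^{\max(d,2)}\ge C_0$ implies*

$$\|\Lambda_{t+1}\|_q\le C_1\big\{(1+\sqrt\lambda)D_t+\sqrt\lambda\,\Lambda_t\big\}.$$

*Proof.* Take $s=8qd$ and $\varepsilon=1/(12qd)$, and put $\rho_j=(nr^{j+1})^{-1/2}$. Since $nr^d\ge1$, we have $N(\psi_j)\le C(nr^j)^{-1/2}$ for $j\le d$. In particular, $N(\psi_{j-1})\le Cr\rho_j$ and $r\rho_j\le1$.

We first bound the means. Integrating out $z_{j:d}$ gives

$$\mathbb ER_j=\int_Bf\mu\,\kappa_{j-1}\{m_j(z_{1:j-1})-m_j(x^*_{1:j-1})\}\,dz.$$

For $k<j$, the same formula with $\partial_k\kappa_{j-1}$ in place of $\kappa_{j-1}$ gives $\mathbb E\partial_kR_j$. By (S.4), the difference in braces is at most $Cr\chi_{j-1}e^{-u_j^2/2}$ in absolute value. Hence (S.3) gives

$$|\mathbb ER_j|\le Cr\Gamma_j,\qquad |\mathbb E\partial_kR_j|\le C\Gamma_j.$$

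By (S.6), the derivative in $\mathbb E\dot R_j$ and $\mathbb E\dot P_{j-1}$ falls only on $f\mu$. Thus

$$|\mathbb E\dot R_j|\le CD\Gamma_j,\qquad |\mathbb E\dot P_{j-1}|\le CD\Gamma_{j-1}.$$

Adding the fluctuations from Lemma 1, and using (S.3) and (S.4), we get

$$\begin{aligned}
\|R_j\|_s&\le C\Gamma_j\,r(1+\rho_j)\le C\Gamma_j, & \|P_d\|_2&\le C\Gamma_d,\\
\|\partial_kR_j\|_s&\le C\Gamma_j(1+\rho_j), & \|\partial_kP_{j-1}\|_s&\le C\Gamma_{j-1}/r,\\
\big\|[\dot R_j]\big\|_s&\le C\Gamma_j(D+\rho_j\Lambda), & \big\|[\dot P_{j-1}]\big\|_s&\le C\Gamma_{j-1}(D+\rho_j\Lambda).
\end{aligned}$$

All undotted factors in $a_j$ and $b_{jk}$ are $\mathcal X$-measurable, and each term has at most four factors. Hölder's inequality and Lemma 2 therefore give

$$\|b_{jk}\|_{2qd}\le Ce^{3\varepsilon|u|^2}(1+\rho_j),\qquad \big\|[a_j]\big\|_{2qd}\le Ce^{3\varepsilon|u|^2}(D+\rho_j\Lambda).$$

Iterating (S.5) writes $v_j$ as a sum of at most $2^d$ products

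$$b_{j_1j_2}\cdots b_{j_{l-1}j_l}a_{j_l},\qquad j=j_1>\dots>j_l.$$

Here $\rho_d=\sqrt\lambda$, while $\rho_j\le\min(1,\sqrt\lambda)$ for $j<d$. The index $d$ occurs at most once in each product, and $(1+\sqrt\lambda)\min(1,\sqrt\lambda)\le2\sqrt\lambda$. Another application of Hölder's inequality gives

$$\big\|[v(x)]\big\|_{2q}\le Ce^{3d\varepsilon|u|^2}G,\qquad G=(1+\sqrt\lambda)D+\sqrt\lambda\,\Lambda.$$

Finally, $p(x)\le MP_d$, and $P_d$ is $\mathcal X$-measurable. Therefore

$$\mathbb E\int|v|^qp\le M\int\big\|[v(x)]\big\|_{2q}^q\|P_d\|_2\,dx\le CG^q\int(1+|u|)e^{-|u|^2/4}\,dx\le CG^q.$$

The last step uses $|u|=\operatorname{dist}(x,B)/r$ and $r\le1$. Since $G\ge1$, the lemma follows. ∎

**Lemma 4.** *With $\delta=n^{-1/(2d+2)}$, there is a constant $C_2$ such that*

$$\|D_{t+1}\|_q\le(1-M^{-4})D_t+C_2+C_2\delta(D_t+\Lambda_t).$$

*Proof.* For $z\in B$, put $h^z=f_t\,g_{t+1}^r(z\mid\cdot)$, which lies in $[M^{-2},M^2]$. By (3.1), $D_{t+1}-1$ is the oscillation in $z$ of $\partial_\theta\log\langle h^z\rangle$. Its population counterpart is

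$$\partial_\theta\log\mu(h^z)=\int_B\Big(\frac{\dot\mu}\mu+\partial_\theta\log h^z\Big)\frac{h^z\mu}{\mu(h^z)}. \tag{S.10}$$

All the probability densities $h^z\mu/\mu(h^z)$ dominate $M^{-4}\mu$. Hence (S.10) has oscillation at most $(1-M^{-4})D+C$ and absolute value at most $CD$. The sampling error is

$$\partial_\theta\log\langle h^z\rangle-\partial_\theta\log\mu(h^z)=\frac{\dot\Delta h^z-\Delta h^z\,\partial_\theta\log\mu(h^z)}{\langle h^z\rangle},$$

which is bounded in absolute value by $C(|\dot\Delta h^z|+D|\Delta h^z|)$.

As functions of $z$, the quantities $\Delta h^z$ and $\dot\Delta h^z$ are Lipschitz. By (S.6) and Assumption 2(iii), their constants are at most $C$ and $C(\Lambda+n^{-1}\sum_i|V_i|)$, respectively. Apply Lemma 1 on a $\delta$-net of $B$ with $C\delta^{-d}$ points. Since $\delta^{-d}n^{-1/2}=\delta$, this gives

$$\Big\|\sup_z|\Delta h^z|\Big\|_q\le C\delta,\qquad \Big\|\sup_z|\dot\Delta h^z|\Big\|_q\le C\delta\Lambda.$$

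Combining these bounds proves the lemma. ∎

### S3. Proofs of Theorem 2 and its corollaries

Norms are now unconditional, and constants in the proof of Theorem 2 do not depend on $T$. It suffices to treat one coordinate of the gradient.

**Step 1: the velocities.** Put $\mathsf L_t=\|\Lambda_t\|_q$ and $\mathsf D_t=\|D_t\|_q$. The bandwidth condition in (a) implies that in (b). In both cases, Lemmas 3 and 4 give

$$\begin{aligned}
\mathsf L_{t+1}&\le C_1\{(1+\sqrt\lambda)\mathsf D_t+\sqrt\lambda\,\mathsf L_t\},\\
\mathsf D_{t+1}&\le(1-M^{-4})\mathsf D_t+C_2+C_2\delta(\mathsf D_t+\mathsf L_t),
\end{aligned}$$

with $\mathsf L_1=1$ and $\mathsf D_1\le C$. Adding the two inequalities and iterating gives

$$\mathsf L_t\le C^t(1+\lambda)^{(t-1)/2}. \tag{S.11}$$

In case (a), $\lambda\le1/C_0$ and $n\ge C_0$. Enlarge $C_0$ so that $C_1\sqrt\lambda\le1/2$ and $C_2\delta(1+4C_1)\le M^{-4}/2$. Let $C_3=\max(2C_2M^4,\mathsf D_1)$. Induction then shows that

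$$\mathsf D_t\le C_3,\qquad \mathsf L_t\le4C_1C_3\qquad\text{for all }t. \tag{S.12}$$

**Step 2: the backward functions.** The ratios in (S.1) and (S.2) are unchanged when $h_t$ or $\beta_t$ is multiplied by a positive function of $\theta$. Normalize so that $\int_Bh_t=1$, and define $\beta_t$ from the normalized $h_{t+1}$. Then $M^{-1}\le\beta_t\le M$. On $B$ we have $c\le h_t\le C$ and $|\nabla h_t|\le C$.

The derivative $\partial_\theta\log J\beta_t(x)$ is the mean of

$$\partial_\theta\log h_{t+1}(z)+\partial_\theta\log g_{t+1}^r(z\mid x)$$

under the density $g_{t+1}^r(z\mid x)h_{t+1}(z)/J\beta_t(x)$. This density dominates $M^{-2}h_{t+1}(z)$ for every $x$. Hence

$$\operatorname{osc}\partial_\theta\log h_t\le(1-M^{-2})\operatorname{osc}\partial_\theta\log h_{t+1}+C.$$

These oscillations are thus uniformly bounded. Since $\int_B\partial_\theta h_t=0$, we obtain $|\partial_\theta h_t|\le C$.

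**Step 3: the smoothing bias.** By Step 2 and Assumption 2(iii), $\beta_t$ and $\partial_\theta\beta_t$ have second derivatives in $x$ bounded by $C$. Since $Z$ is centered,

$$|J\beta_t-\beta_t|+|\partial_\theta(J\beta_t-\beta_t)|\le Cr^2.$$

Now apply (S.10) with $\eta_t$ in place of $\mu$ and $g_{t+1}$ in place of $g_{t+1}^r$. This gives

$$\operatorname{osc}\partial_\theta\log\eta_{t+1}\le(1-M^{-4})\operatorname{osc}\partial_\theta\log\eta_t+C.$$

It follows that $|\partial_\theta\eta_t|+|\partial_\theta\pi_t|\le C$. Each summand of (S.2), and its derivative, is therefore $O(r^2)$, so

$$|\ell_r-\ell|+|\partial_\theta(\ell_r-\ell)|\le CTr^2. \tag{S.13}$$

**Step 4: the Monte Carlo error.** By Lemma 1, both $Y_t$ and $\dot Y_t$ are martingale differences. By (S.6) and Step 2, $|\frac d{d\theta}\mu_t(h_t)|\le C\Lambda_t$. Conditionally on $\mathcal F_{t-1}$, Lemma 1 then bounds the $L^{2q}$ norms of $Y_t$ and $[\dot Y_t]$ by $Cn^{-1/2}$ and $C\Lambda_tn^{-1/2}$. Given $\mathcal F_{t-1}$, the variable $Y_t$ depends only on the positions. Hölder's inequality therefore gives, unconditionally,

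$$\|Y_t\|_{2q}\le Cn^{-1/2},\qquad \|\dot Y_t\|_q\le C\mathsf L_tn^{-1/2},\qquad \|Y_t\dot Y_t\|_q\le C\mathsf L_tn^{-1}.$$

Since $1+Y_t\ge c$,

$$\log(1+Y_t)=Y_t+O(Y_t^2),\qquad \partial_\theta\log(1+Y_t)=\dot Y_t+O(|Y_t\dot Y_t|).$$

Apply (S.8) to the leading terms in (S.1), and the triangle inequality to the remainders. We obtain

$$\|\hat\ell-\ell_r\|_q+\|\partial_\theta(\hat\ell-\ell_r)\|_q\le C\big(\sqrt{T/n}+T/n\big)\max_{t\le T}\mathsf L_t. \tag{S.14}$$

Part (b) follows from (S.11), (S.13) and (S.14). For part (a), use (S.12) in place of (S.11), and note that $1/n\le r^{d+1}\le r^2$. ∎

**Proof of Corollary 1.** Choose $q\ge2$ with $q>\dim\theta$. Morrey's inequality states that every $C^1$ function $h$ on $\Theta_0$ satisfies

$$\sup_{\Theta_0}|h|^q\le C\int_{\Theta_0}(|h|^q+|\nabla h|^q).$$

Apply it to $\hat\ell-\ell$, take expectations, and use (5.1) and Jensen's inequality. ∎

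**Proof of Corollary 2.** The weights exist because their defining system is Vandermonde. By (S.12) and (S.14), each $\hat\ell^{[j]}-\ell_{jr}$ and its gradient are $O(n^{-1/2})$ in $L^2$. The formula

$$e^{\ell_r}=\int_{B^T}g_1(z_1)f_1(z_1)\prod_{t=2}^Tf_t(z_t)\,\mathbb Eg_t(z_t\mid z_{t-1}+rZ)\,dz_{1:T}$$

extends $\ell_r$ and $\nabla_\theta\ell_r$ to even $C^{2m}$ functions of $r\in[-1,1]$, with $\ell_0=\ell$. The weights cancel their Taylor terms of orders $2,\dots,2m-2$. The remaining bias is $O(r^{2m})$, which is $O(n^{-1/2})$ because $4m\ge d+1$. ∎

### S4. Proof of Theorem 3

Let $B'=[-1/2,1/2]^d$, and define

$$S_0=0,\qquad S_t=\int_B\{v_d^{(t)}(x)\}^2p_t(x)\,dx.$$

All moments below are finite by Section S2.1. We first show that

$$\operatorname{Cov}\big(V_i^{(t)}\mid\mathcal F_{t-1},X_i^{(t)}\big)\succeq c(1+S_{t-1})I_d\qquad\text{on }\{X_i^{(t)}\in B'\}. \tag{S.15}$$

For $t\ge2$, condition also on $\tilde X_i^{(t-1)}=x$. The coordinates of $V_i^{(t)}$ are then independent, and

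$$V_{ik}^{(t)}=\{s_k+s_k'\sigma'(x_d)v_d^{(t-1)}(x)\}(1-\xi_k^2).$$

By Bayes' formula and the density bounds in Section 6, each of the four sign pairs has conditional probability at least $1/12$. On the event in (S.15), $|\xi_k|\le3/4$ for each pair. Two of the pairs give values of $V_{ik}^{(t)}$ with opposite signs and magnitude at least $\frac7{16}\{1+|\sigma'(x_d)v_d^{(t-1)}(x)|\}$. The conditional variance is therefore at least $c\{1+|\sigma'(x_d)v_d^{(t-1)}(x)|^2\}$.

Now average over $x$ using (S.9), and recall that $\sigma'=1/32$ on $[-1,1]$. The law of total covariance gives (S.15). For $t=1$, the same argument applies without the $\sigma$ term.

**Lemma 5.** *There are $c,r_0>0$ such that, for all $n\ge2$, $r\le r_0$ and $t<T$,*

$$\mathbb E(S_t\mid\mathcal F_{t-1})\ge c\lambda(1+S_{t-1}).$$

*Proof.* Condition on $\mathcal F_{t-1}$, omit $t$, and fix $x\in[-1/8,1/8]^d$. Given the positions, $v_d(x)$ is linear in the independent vectors $V_1,\dots,V_n$. Let $\tau$ be the coefficient of $V_{1,d-1}$. By (S.15) and exchangeability,

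$$\mathbb E\{v_d(x)^2p(x)\}\ge c(1+S_{t-1})\,n\,\mathbb E\big[\tau^2p(x)1\{X_1\in B'\}\big]. \tag{S.16}$$

*Computing the coefficient.* Move $X_{1,d-1}$ at unit speed and hold all other particle coordinates fixed. The weights do not change, because $f$ depends only on coordinate $d$. Put

$$A=\sum_{i\ge2}(f\kappa_{d-1})(X_i),\qquad \alpha=\frac{(f\kappa_{d-1})(X_1)}{(f\kappa_{d-1})(X_1)+A},\qquad \zeta=\frac{x_{d-1}-X_{1,d-1}}r.$$

For this motion, (4.2) gives $v_j=0$ for $j<d-1$ and $v_{d-1}=\alpha$.

Write $F_d=\alpha K_d(X_1)+(1-\alpha)F^-$, where $F^-$ is computed without particle 1. When $X_{1,d-1}$ and $x_{d-1}$ move at speeds $1$ and $\alpha$, the derivative of $\alpha$ is

$$\alpha(1-\alpha)\{(1-\alpha)\zeta/r-\alpha\,\partial_{d-1}\log A\}.$$

The last equation of (4.2) therefore reads

$$-\frac{P_d}{P_{d-1}}\tau=\alpha(1-\alpha)^2\{K_d(X_1)-F^-\}\frac\zeta r+Q, \tag{S.17}$$

where

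$$Q=\alpha(1-\alpha)\big[\partial_{d-1}F^--\alpha\{K_d(X_1)-F^-\}\partial_{d-1}\log A\big].$$

*A reflection.* Take $r_0\le1/8$, and consider the set

$$I=\Big\{z:\max_{k<d}|z_k-x_k|\le r,\ \tfrac14\le|z_d|\le\tfrac12\Big\}\subset B'.$$

Reflecting $X_{1,d-1}$ about $x_{d-1}$ preserves $I$ and reverses the sign of $\zeta$. It leaves $\alpha$, $K_d(X_1)$, $F^-$, $Q$, $P_0$, $P_{d-1}$ and $P_d$ unchanged. Fix the other particles, and integrate $\tau^2p(x)$ over $X_1\in I$ with respect to Lebesgue measure. The cross term from (S.17) vanishes, so

$$\int_I\tau^2p(x)\,dX_1\ge c\int_I\frac{(\alpha P_{d-1})^2}{P_d}(1-\alpha)^4\{K_d(X_1)-F^-\}^2\frac{\zeta^2}{r^2}\,dX_1.$$

Let $\Omega$ be the event that at least one of $X_2,\dots,X_n$ lies in $I$. Let $P^*=\sup_{X_1\in I}P_d$, which depends only on those particles. We use three bounds.

- For $X_1\in I$, we have $\alpha P_{d-1}=(f\kappa_{d-1})(X_1)/n\ge c/(nr^{d-1})$.
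- On $\Omega$, and for $X_1\in I$, we have $1-\alpha\ge c$.
- The function $K_d$ exceeds $3/4$ on the half of $I$ where $z_d<0$ and is below $1/4$ on the other half. Since $F^-$ is free of $X_1$, it follows that $\int_I(K_d-F^-)^2\zeta^2\ge cr^{d-1}$.

As $\mu\ge M^{-1}$, these bounds give

$$n\,\mathbb E\big[\tau^2p(x)1\{X_1\in B'\}\big]\ge c\lambda\,\mathbb E(1_\Omega/P^*). \tag{S.18}$$

*The remaining expectation.* We show that $\mathbb E(1_\Omega/P^*)\ge c$. Every point of $I$ is at distance at least $1/8$ from $x$, so $\mathbb EP^*\le C+Cr^{-d}e^{-1/(128r^2)}\le C$.

If $nr^{d-1}\ge1$, then $\mathbb P(\Omega)\ge1-(1-cr^{d-1})^{n-1}\ge c$. The Cauchy–Schwarz inequality gives

$$\mathbb E(1_\Omega/P^*)\ge\mathbb P(\Omega)^2/\mathbb EP^*\ge c.$$

If $nr^{d-1}<1$, consider the event that $X_2\in I$ and none of $X_3,\dots,X_n$ lies within distance $r^{1-1/d}$ of $x$. For small $r_0$, its probability is at least $cr^{d-1}(1-Cr^{d-1})^n\ge cr^{d-1}$, and $r^{1-1/d}\le1/8$. On this event,

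$$P^*\le Cr^{-d}\exp(-r^{-2/d}/2)\le Cr^{d-1}.$$

The required bound holds in this case too.

Combining (S.16) and (S.18), and integrating over $x\in[-1/8,1/8]^d$, proves the lemma. ∎

**Proof of part (a).** Lemma 5 gives $\mathbb ES_{T-1}\ge(c\lambda)^{T-1}$. Condition on $\mathcal F_{T-1}$ and on the positions at time $T$. Since $y^{(T)}=1$, the only remaining random part of $\nabla_\theta\hat\ell$ is

$$\frac1{2n\langle f_T\rangle_T}\sum_iX_{id}^{(T)}V_{id}^{(T)}.$$

By (S.15), its conditional variance is at least

$$c(1+S_{T-1})\,n^{-2}\sum_i(X_{id}^{(T)})^2\,1\{X_i^{(T)}\in B'\}.$$

Because $\mu_T\ge M^{-1}$, the expectation of this quantity is at least $c(1+\mathbb ES_{T-1})/n$. This proves (6.2). ∎

**Proof of part (b).** Constants may now depend on $T$ and $\theta$. Let $\nu_t(r)$ be the second moment of coordinate $d$ at time $t$ in the Markov chain with transitions $g_t^r$. For the stated observations,

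$$e^{\ell_r}=2^{-T}\{1+\nu_T(r)/2\}.$$

From (6.1), $\nu_1=\frac13+\frac8{15}\theta^2$ and

$$\nu_{t+1}(r)=\frac13+\frac8{15}\big\{\theta^2+\mathbb E\sigma(X_d^{(t)}+rZ_d)^2\big\}.$$

For $|z|\le1$, Gaussian tail bounds give $\mathbb E\sigma(z+rZ_d)^2=(z^2+r^2)/32^2+O(r^4)$. The derivative of the remainder in $z$ is also $O(r^4)$. This chain involves no resampling, so its pathwise derivatives in $\theta$ are bounded for fixed $T$. Induction yields

$$\nu_T(r)=A_0+A_1\theta^2+A_2r^2+O(r^4),$$

where $A_0,A_1,A_2>0$ depend only on $T$, and the remainder has $\theta$-derivative $O(r^4)$. Consequently,

$$\nabla_\theta\ell_r=\frac{2A_1\theta}{2+A_0+A_1\theta^2+A_2r^2}+O(r^4).$$

As $\theta\ne0$, it follows that $|\nabla_\theta\ell_r-\nabla_\theta\ell|\asymp r^2$ when $r\to0$.

Write $\mathcal M$ for the MSE of the gradient, and suppose $nr^d\ge C_0$. Theorem 2(b) gives the upper bound in (6.3). Part (a) gives $\mathcal M\ge cn^{-1}(1+\lambda)^{T-1}$. By (S.11) and (S.14),

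$$cr^4\le2\mathcal M+2\mathbb E|\nabla_\theta\hat\ell-\nabla_\theta\ell_r|^2\le2\mathcal M+Cn^{-1}(1+\lambda)^{T-1}\le C\mathcal M.$$

This proves (6.3).

Finally, consider any sequence $r\to0$. If $\mathcal M=O(1/n)$, then (6.2) forces $\lambda=O(1)$. Whenever $\lambda=O(1)$, we have $nr^d=1/(\lambda r)\to\infty$, so (6.3) applies and gives $\mathcal M\asymp r^4+1/n$. Hence $\mathcal M=O(1/n)$ exactly when $\lambda=O(1)$ and $r^4=O(1/n)$, which is (6.4). ∎
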